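# Partial orientation and local structural learning of causal networks with faithfulness only on short cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin et al. (2008) proved that PCD-by-PCD finds the edges at a target and orients them as in the essential graph, if the network is faithful and all independence tests are correct. We propose an algorithm, Check-and-Repair, which reaches the same conclusion under a strictly weaker hypothesis. For a class of networks that includes all linear Gaussian, logistic and Poisson networks with nonzero coefficients, faithfulness is needed only for pairs of nodes on a common cycle of length three or four. All other cancellations are corrected, including those that hide a direct cause of the target. Neither cycle length can be omitted, whatever method is used. In particular, networks without such cycles can be learned with no faithfulness assumption. For Gaussian networks we also give a sample size bound, logarithmic in the number of variables, which requires strong faithfulness only on these cycles.

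**Keywords:** Causal network, Faithfulness, Local structural learning, Partial orientation.

## 1. Introduction

A treatment may raise a risk directly and lower it through a chain of intermediate variables. If the two effects balance, an independence test suggests that the treatment is irrelevant. A predictor built on that finding fails once an intermediate variable is manipulated. Structural learning usually excludes this situation by assuming faithfulness. With a finite sample, however, a near balance does the same harm as an exact one, and near balances are common (Uhler et al., 2013).

For a single target, Theorem 2 of Yin et al. (2008) shows that, under faithfulness and with correct tests, a sequential local search orients as many edges at the target as a global search. Later methods lower the cost (Wang et al., 2014; Gao and Ji, 2015) or allow latent variables and selection (Xie et al., 2024; Li et al., 2026), and they retain faithfulness. Gupta et al. (2023) need it only for certain edges and triples, but these include the edges at the target.

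More is known for global learning. Adjacency and orientation faithfulness suffice for the PC algorithm (Ramsey et al., 2006). Given minimality and faithfulness on triangles, every other violation can be *detected* (Zhang and Spirtes, 2008). Conservative algorithms then leave doubtful features undecided (Spirtes and Zhang, 2014; see also Jahn et al., 2026). Permutation and exact search methods tolerate some cancellations by assuming at least that the true equivalence class is the unique sparsest one (Raskutti and Uhler, 2018; Ng et al., 2021; Lam et al., 2022). This is again a condition on the joint distribution as a whole. Faithfulness can also be traded for non-Gaussian errors or equal error variances (Shimizu et al., 2006; Peters and Bühlmann, 2014).

In this paper we determine the cycle lengths on which violations can always be *corrected*. Under mild conditions on each conditional distribution separately, faithfulness on triangles and four-cycles is enough to recover all edges at the target and all their identifiable orientations. Both lengths are needed. We are not aware of an earlier result of this kind, even for global learning of Gaussian networks.

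Several ingredients come from earlier work. The outer search follows Yin et al. (2008) and Wang et al. (2014). Removing nodes one at a time while updating Markov blankets is the approach of Mokhtarian et al. (2021), and Squires et al. (2020) use the disappearance of moral edges to choose the node to remove. Conditions under which a precision matrix reveals the moral graph are studied by Loh and Bühlmann (2014) and Ng et al. (2021). Our main new tool is a test for sinks that remains valid under cancellations outside short cycles.

Section 2 states the assumptions. Section 3 presents the algorithms and main theorems, compares them with earlier methods and counts their cost. Section 4 treats finite samples, and Section 5 discusses limitations. Appendix A collects graphical facts, and Appendix B contains the proofs.

## 2. Assumptions

In this section we list the dependences that our algorithms must detect. We then describe networks in which most of them hold automatically.

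### 2.1 Required queries

Let the distribution be Markov to a directed acyclic graph (DAG) $G$ on a set $U$ of $n\ge2$ nodes. The *family* of a node consists of the node and its parents. The *moral graph* of a DAG $D$ joins any two nodes that share a family. Write $MB_D(X)$ for the neighbors of $X$ in that graph, and $MB(X)=MB_G(X)$ for the Markov blanket. Unless another graph is named, adjacency refers to the skeleton of $G$.

The nonadjacent nodes $X$ and $Z$ are the *ends* of a v-structure $X\to Y\leftarrow Z$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). The *essential graph* directs those edges that have the same direction in all DAGs equivalent to $G$.

A *short cycle* is a cycle of length three or four in the skeleton, with or without chords. Two nodes form a *short pair* if some short cycle contains both. A *stage* is an induced subgraph $G'[W]$, where $G'$ is equivalent to $G$ and $W$ is ancestral in $G'$, that is, contains the parents of its members.

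A *query* $(A,B\mid S)$ asks whether $A$ and $B$ are independent given $S$. A test accepts or rejects it. The query is *required* if, for one ordering of $A$ and $B$, one of the following holds.

- **(Q1)** The pair is short, and $A$ and $B$ are adjacent or have a common child in $S$.
- **(Q2)** For some stage $D$ on a set $W$, we have $B\in MB_D(A)$ and $MB_D(A)\setminus\{B\}\subseteq S\subseteq W$.
- **(Q3)** Some stage $D$ has a v-structure $X\to B\leftarrow A$ such that $MB_D(X)$ is a clique of its moral graph and $S=MB_D(A)\setminus\{X,B\}$.

A test is *adequate* if, among the queries put to it, it accepts those that are d-separated in $G$ and rejects those that are required. Its other answers are arbitrary.

In every required query, $A$ and $B$ are adjacent or have a common child in $S$. Hence a correct test is adequate under faithfulness, and even under adjacency and orientation faithfulness. For the same reason, every required query on a short pair is of type (Q1).

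### 2.2 Regular networks

Suppose that the joint density with respect to a product of $\sigma$-finite measures is strictly positive. A positive function *links* $A$ and $B$ if it is not almost everywhere the product of a function free of $A$ and a function free of $B$. We call the network *regular* if the conditional density of each node $Y$ given its parents has two properties.

- **(M1)** It links any two parents of $Y$.
- **(M2)** For each parent $Z$ there are a set $E$ and a real function $f$, not almost everywhere constant, such that
$$P(Y\in E\mid z,w)>P(Y\in E\mid z',w)$$
whenever $f(z)>f(z')$, for all values $w$ of the other parents.

These properties concern one node at a time. They place no restriction on how effects along different paths combine.

For example, let $Y$ follow a nondegenerate exponential family $h(y)\exp\{y\eta-\psi(\eta)\}$. Let $\eta=\alpha+\sum_j f_j(z_j)$ be additive in the parents, with no $f_j$ almost everywhere constant. Strict convexity of $\psi$ makes the mixed difference of the log density in two parents nonzero whenever both of their terms change, which gives (M1). A nontrivial tail probability $P(Y>c)$ increases strictly with $\eta$, which gives (M2). Thus linear Gaussian, logistic and Poisson networks with nonzero coefficients are regular, as are networks that mix these types.

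## 3. Partial orientation and local structural learning

The *local pattern* of a node $X$ consists of the edges at $X$ and the v-structures having $X$ as an end. In this section we show how to find local patterns with an adequate test and how to assemble them around a target $T$.

A blanket is computed when it is first needed. We put $Y$ in $MB(X)$ if $(X,Y\mid U\setminus\{X,Y\})$ is rejected (Pellet and Elisseeff, 2008). Any other routine that returns the true blanket may be substituted.

For $B\in MB(A)$, let $Sep(A,B)$ consist of the sets $S\subseteq MB(A)\setminus\{B\}$ and $S\subseteq MB(B)\setminus\{A\}$ for which $(A,B\mid S)$ is accepted. Such a pair is *firm* if $Sep(A,B)$ has no member. A firm pair is adjacent, but a cancellation may prevent an adjacent pair from being firm.

### 3.1 Two algorithms: Sink-by-Sink and Check-and-Repair

The first algorithm removes nodes from an undirected graph $M$. Write $M(Y)$ for the current neighbors of $Y$. When $M(Y)$ is a clique of $M$, call a pair $A,B\in M(Y)$ *lasting* if at least one of
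$$(A,B\mid M(A)\setminus\{B,Y\}),\qquad (A,B\mid M(B)\setminus\{A,Y\})$$
is rejected. Node $Y$ *passes* if $M(Y)$ is a clique and every lasting pair $A,B$ satisfies two conditions:

- both $\{Y,A\}$ and $\{Y,B\}$ are firm;
- no member of $Sep(A,B)$ contains $Y$.

The restriction to lasting pairs is the key point. At a true sink such a pair lies on a short cycle, where the tests can be trusted.

**Algorithm: Sink-by-Sink (Data; Node $X$)**

1. **Initialization** (first call only): let $M$ be the moral graph of $G$, read from the blankets as needed.
2. **While** $X$ has not been removed:
   - (a) Examine the remaining nodes by increasing distance from $X$ in the moral graph of $G$. Take the first node $Y$ that passes.
   - (b) Record $M(Y)$ as the parent set of $Y$.
   - (c) Delete from $M$ the edges joining pairs in $M(Y)$ that are not lasting, and remove $Y$.
3. **Return** the local pattern of $X$ given by the recorded parent sets.

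**Theorem 1** *Suppose that the test is adequate. Then every call of Sink-by-Sink terminates and returns the local pattern of $X$ in $G$.* ■

The second algorithm calls the first only when it sees signs of a cancellation. A node $X$ is *clear* if, for every $Z\in MB(X)$, either $\{X,Z\}$ is firm or some node is firm with both $X$ and $Z$.

**Algorithm: Check-and-Repair (Data; Target $T$)**

1. **Initialization:** let $V=\emptyset$ be the set of visited nodes, and let the working graph have no edges. Throughout, $\Gamma$ consists of $T$ and the nodes joined to $T$ by an undirected path in the working graph.
2. **Repeat**
   - (a) Take a node $X\in\Gamma\setminus V$ nearest to $T$ in the working graph, and add it to $V$.
   - (b) *Check.* If $X$ and all nodes firm with $X$ are clear, take the neighbors of each of these nodes to be its firm partners. Then consider each $Z\in MB(X)$ not adjacent to $X$. If $X$ and $Z$ have exactly one common neighbor $Y$, record $X\to Y\leftarrow Z$. Otherwise record it for each common neighbor $Y$ that lies in no member of $Sep(X,Z)$.
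   - (c) *Repair.* If the condition in (b) fails, get the local pattern of $X$ from Sink-by-Sink.
   - (d) Add the local pattern of $X$ to the working graph, directing the edges of its v-structures and keeping all earlier directions.
   - (e) As long as possible, direct an undirected edge $A-B$ as $A\to B$ by one of these rules (Meek, 1995):
     - **R1.** There is an arrow $C\to A$, where $C$ and $B$ are nonadjacent and one of them is in $V$.
     - **R2.** There are arrows $A\to C\to B$.
     - **R3.** There are undirected edges $A-C$ and $A-C'$ and a recorded v-structure $C\to B\leftarrow C'$.

   **Until** $\Gamma\subseteq V$.
3. **Return** the edges at $T$ in the working graph.

**Theorem 2** *Suppose that the test is adequate. Then Check-and-Repair returns exactly the edges at $T$, each directed or undirected as in the essential graph of $G$.* ■

This is the conclusion of Theorem 2 of Yin et al. (2008), and their hypothesis implies ours. The next theorem shows how much weaker ours is.

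**Theorem 3** *Suppose that the network is regular. Then $A$ and $B$ are dependent given $S$ in every required query on a pair that is not short. Consequently, with correct tests, the conclusion of Theorem 2 holds provided only that the dependences in (Q1) hold. If the skeleton has no short cycle, it holds with no faithfulness assumption.* ■

Taking each node in turn as the target recovers the whole essential graph under the same conditions.

### 3.2 Comparison between algorithms

The first example shows a cancellation that defeats earlier local algorithms. The other examples mark the limits of every method.

**Example 1.** Consider $X_1\to X_2\to X_3\to X_4\to T$ with all coefficients $1$, together with $X_1\to T$ with coefficient $-1$. Let the errors be standard normal. Then $X_1$ and $T$ are independent. PCD-by-PCD discards the parent $X_1$, as does any method that deletes an edge on finding a marginal independence. MB-by-MB (Wang et al., 2014) moreover finds the false v-structure $T\to X_4\leftarrow X_1$ in the blanket of $T$.

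Check-and-Repair finds that $T$ is not clear. The pair $X_1,X_4$ is not lasting, so $T$ passes and is removed with both parents. Visiting either parent then yields $X_1\to T\leftarrow X_4$.

**Example 2.** Let $A,B,\epsilon$ be independent standard normal variables and $T=A+B+\epsilon$. The essential graph is $A\to T\leftarrow B$. The same distribution arises from the triangle with equations $A=T/3+\epsilon_1$ and $B=(T-A)/2+\epsilon_2$. The essential graph of that triangle is undirected. Neither skeleton has a four-cycle.

**Example 3.** Let $A,B$ be independent standard normal variables, and let
$$T=(A+B)/2+\epsilon_1,\qquad C=(A-B)/2+\epsilon_2,$$
with independent normal errors of variance $1/2$. Both $(A,B)$ and $(T,C)$ have identity covariance, and their cross-covariance matrix is symmetric. Exchanging the two pairs therefore preserves the distribution, which thus also arises from the network with all four arrows reversed. The two essential graphs have opposite arrows at $T$. Neither skeleton has a triangle.

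**Theorem 4** *No method, even one given the exact distribution, has the guarantee of Theorem 3 if either triangles or four-cycles are dropped from (Q1). For a class of skeletons closed under isomorphism and taking subgraphs, the distribution determines the essential graph among all linear Gaussian networks with nonzero coefficients and skeleton in the class if and only if no member has a short cycle.* ■

Some condition such as regularity is also needed. If $T$ is the parity of two fair coins, flipped with a small probability, the distribution is symmetric in the three variables, although the skeleton has no cycle.

### 3.3 Computational complexity of the algorithms

Let $K$ be the largest blanket size. Apart from blanket discovery, every query has the form $(A,B\mid S)$ with $S\cup\{B\}\subseteq MB(A)$. If $m$ blankets are computed, there are at most $m(n-1+K2^{K-1})$ distinct queries.

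The sequence of visited nodes depends only on the local patterns, so cancellations do not lengthen it. Suppose that every edge with an endpoint within skeleton distance two of a visited node $X$ is firm, as it is under faithfulness. Then $X$ and its neighbors are clear, and the visit needs only the blankets of nodes within skeleton distance three of $X$.

A repair may reach farther. Let $r$ be the largest distance in the moral graph from $X$ to a node that is its descendant in some equivalent DAG. The proof of Theorem 1 shows that the repair needs only blankets within moral distance $r+1$. If the skeleton is known to have no cycle of length at most six, a comparison of densities removes this dependence on $r$.

**Theorem 5** *Suppose that the network is regular and its skeleton has no cycle of length at most six. Then every maximal clique $Q$ of the moral graph is a family. If $|Q|\ge3$, its child is the unique $Y\in Q$ such that*
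$$p(a\mid MB(A))\,/\,p(y\mid Q\setminus\{Y\})$$
*does not link $A$ and $B$ for any distinct $A,B\in Q$. Hence, with no faithfulness assumption, the local pattern of $X$ can be read from the blankets of $X$ and its moral neighbors and the joint law of the nodes within moral distance two of $X$.* ■

## 4. Finite samples

We now remove the assumption of correct tests for linear Gaussian networks. The standard high-dimensional guarantee for PC bounds all relevant nonzero partial correlations away from zero (Kalisch and Bühlmann, 2007). We need such a bound only on short pairs.

Scale all variables to have variance one. Let $K\ge1$, $\kappa\ge1$ and $0<\gamma\le1$ be known constants. Put $\lambda=\gamma^2/\kappa^2$, and reject a query when its sample partial correlation exceeds $\lambda/2$ in absolute value.

To avoid conditioning on all variables, take $MB(X)$ to be the smallest set $S\subseteq U\setminus\{X\}$ with $|S|\le K$ that has the following property. For every $S'\subseteq U\setminus\{X\}$ with $|S'|\le K$ and every $Y\in S'\setminus S$, the query $(X,Y\mid(S\cup S')\setminus\{Y\})$ is accepted. This search uses $n^{O(K)}$ queries.

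**Theorem 6** *Suppose that a linear Gaussian network has blankets of size at most $K$, coefficients of absolute value at least $\gamma$, and $\operatorname{Var}(X\mid U\setminus\{X\})\ge1/\kappa$ for all $X$. Suppose also that every query of type (Q1) with $S\subseteq MB(A)$ or $S\subseteq MB(B)$ has absolute partial correlation at least $\gamma$. There is an absolute constant $c$ such that, from*
$$N\ge c\,\kappa^4\gamma^{-4}\{K\log n+\log(1/\delta)\}$$
*independent observations, Check-and-Repair gives the conclusion of Theorem 2 for all targets simultaneously with probability at least $1-\delta$.* ■

The condition on partial correlations involves at most $2^K$ queries per short pair. It is empty when there is no short cycle.

## 5. Discussion

Faithfulness on triangles was known to make other violations detectable. In regular networks, adding four-cycles makes them correctable, and Theorem 4 shows that this addition is necessary. Check-and-Repair searches beyond the surroundings of the visited nodes only where an edge fails to be firm.

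Some questions remain. We do not know whether repairs can always be kept within a bounded radius when cycles of length at most six are present. We have not determined whether our hypothesis implies that the true equivalence class is the unique sparsest one. The powers of $\kappa$ and $\gamma$ in Theorem 6 are not claimed to be optimal, and we have not evaluated the algorithms numerically.

## Appendix A.

This appendix contains four graphical facts.

**Fact 1.** *Two nodes that share two different families of a DAG form a short pair.*

If neither node is the child of either family, they have two common children, which gives a four-cycle. Otherwise they are adjacent. By acyclicity the other family then belongs to a common child, which gives a triangle.

**Fact 2.** *Let $A$ and $B$ be nonadjacent, with $B$ later in a topological order of $G$. The parent set of $B$ d-separates them, lies in $MB(B)$, and contains every common neighbor that is not a common child.*

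The separation is the local Markov property. A common neighbor that is not a common child is a parent of $A$ or $B$. It therefore precedes $B$ and is a parent of $B$.

**Fact 3.** *Separation in the moral graph of a stage implies d-separation in $G$.*

This follows from the moralization criterion (Lauritzen, 1996), since equivalent DAGs have the same d-separations.

**Fact 4.** *Let $D=G'[W]$ be a stage. Suppose that $Y\in W$ is not an end of a v-structure of $D$, and that each child of $Y$ in $D$ is adjacent to all other neighbors of $Y$ in $D$. Then reversing the edges of $D$ that leave $Y$ turns $G'$ into an equivalent DAG.*

The node $Y$ becomes a sink within $W$, and $W$ stays ancestral, so no directed cycle appears. By the first condition no v-structure is lost, and by the second none is created. Parent sets outside $W$ do not change.

## Appendix B.

This appendix proves the theorems of Sections 3 and 4. For an adequate test we use three immediate consequences of the definitions:

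- blankets are found correctly, by (Q2) and Fact 3;
- firm pairs are adjacent, by Fact 2;
- adjacent short pairs are firm, by (Q1).

**Proof of Theorem 1.** Let $W$ be the set of remaining nodes. We maintain the following invariant. There is a DAG $G'$ equivalent to $G$ in which $W$ is ancestral and every removed node has its recorded parent set, and $M$ is the moral graph of $D=G'[W]$. Initially take $G'=G$.

*Step 1: every sink $Y$ of $D$ passes.* The set $M(Y)$ is the parent set of $Y$, so it is a clique of $M$. The graph $D-Y$ is a stage. For $A,B\in M(Y)$, the set $M(A)\setminus\{B,Y\}$ lies in $W\setminus\{Y\}$ and contains $MB_{D-Y}(A)\setminus\{B\}$. The same holds with $A$ and $B$ exchanged. By (Q2) and Fact 3,
$$A,B\text{ is lasting}\iff A,B\text{ are joined in the moral graph of }D-Y. \tag{1}$$

A lasting pair is thus adjacent or has a common child other than $Y$. In both cases $A,Y,B$ lie on a short cycle, so $\{Y,A\}$ and $\{Y,B\}$ are firm. Moreover, either $A$ and $B$ are adjacent, or $A\to Y\leftarrow B$ is a v-structure of $G'$ and hence of $G$. By (Q1), no member of $Sep(A,B)$ contains $Y$.

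*Step 2: a passing node $Y$ satisfies the conditions of Fact 4.* Suppose that $Y\to C\leftarrow Z$ is a v-structure of $D$. Then $C,Z\in M(Y)$, and $M(Y)$ is a clique. The query $(Z,C\mid M(Z)\setminus\{Y,C\})$ is of type (Q3), so $Z,C$ is lasting. Since $Y$ passes, $\{Y,Z\}$ is firm. This is impossible, because these nodes are nonadjacent.

Next suppose that a child $C$ of $Y$ is not adjacent to another neighbor $A$ of $Y$ in $D$. Since $M(Y)$ is a clique, $A$ and $C$ have a common child $F$ in $D$. We have $F\ne Y$ because $Y\to C$. Thus $A,Y,C,F$ is a four-cycle. Also $A\to F\leftarrow C$ is a v-structure of $G$, and $F\in M(A)\setminus\{C,Y\}$. By (Q1), the pair $A,C$ is lasting. But the triple $A,Y,C$ is not a v-structure of $G'$, and hence not of $G$. Fact 2 gives a member of $Sep(A,C)$ containing $Y$, so $Y$ does not pass, a contradiction.

*Step 3: the invariant is preserved.* When $Y$ passes, apply Fact 4 to make it a sink of $D$. This changes neither the moral graph of $D$ nor the parents of removed nodes. Now $M(Y)$ is the parent set of $Y$. Removing a sink affects only moral edges within its family, so by (1) step 2(c) produces the moral graph of $D-Y$.

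*Step 4: termination and output.* While $X$ remains, either $X$ or one of its descendants is a sink of $D$, and that node passes. Hence step 2(a) always finds a node, no farther away than this sink, and $X$ is eventually removed. Since $W$ is ancestral, all children of $X$ in $G'$ have then been removed as well. The recorded sets give the parents of $X$, its children and their parents. These determine the local pattern of $X$ in $G'$, which is its local pattern in $G$. ■

**Proof of Theorem 2.** We first verify step 2(b). Let $Z$ be adjacent to a clear node. If the pair were not firm, some node would be firm with both. The pair would then lie on a triangle and be firm after all. So the neighbors of a clear node are exactly its firm partners.

Step 2(b) therefore knows the neighbors of $X$ and the common neighbors of $X$ and any other node. A nonneighbor $Z$ has a common child with $X$ exactly when $Z\in MB(X)$. If there is one common neighbor, it is that child. If there are several, $X,Z$ is a short pair. By (Q1), no common child lies in a member of $Sep(X,Z)$, and by Fact 2 every other common neighbor does. Together with Theorem 1, this shows that every local pattern obtained is correct.

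Next, every arrow of the working graph occurs in all DAGs equivalent to $G$. This is true of recorded v-structures, and we check that each rule preserves it.

- In R1, the opposite direction would give a v-structure with a visited end. It would already have been recorded, and $A-B$ would not be undirected.
- In R2, the opposite direction would give a directed cycle.
- In R3, the opposite direction would force $C\to A\leftarrow C'$ by acyclicity. One of $C,C'$ is visited, so this v-structure would already have been recorded.

At termination all nodes of $\Gamma$ are visited, so all their edges are present. Suppose that an undirected working edge within $\Gamma$ is an arrow $A\to B$ of the essential graph. Choose it with $B$ earliest in a topological order of $G$, and then with $A$ latest. By Theorem 4.1 of Andersson et al. (1997), this arrow lies in one of four induced configurations of the essential graph.

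1. $C\to A\to B$, with $C,B$ nonadjacent. If $C-A$ were undirected in the working graph, then $C\in\Gamma$, contrary to the choice of $B$. So R1 applies.
2. $A\to B\leftarrow C$, with $A,C$ nonadjacent. This was recorded when $A$ was visited.
3. $A\to C\to B$. These two edges are directed in the working graph, by the choices of $B$ and $A$ respectively. So R2 applies.
4. $A-C\to B$ and $A-C'\to B$, with $C,C'$ nonadjacent. By the previous paragraph, $A-C$ and $A-C'$ are undirected in the working graph. Thus $C$ is visited, $C\to B\leftarrow C'$ is recorded, and R3 applies.

Each case is a contradiction. Every undirected working edge at $T$ lies within $\Gamma$, so the theorem follows. ■

**Proof of Theorem 3.** Write $p_R$ for the marginal density on a set $R$. We use three observations.

(a) Whether a function links $A$ and $B$ is unchanged on multiplying it by positive factors that each involve at most one of them.

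(b) Let $Z$ be a parent of $Y$. Average the conditional density of $Y$ over another parent, with probability weights free of $Y$ and $Z$. The result $m(y\mid z,r)$ links $Y$ and $Z$, where $r$ denotes the remaining variables. Indeed, if $m=g(z,r)h(y,r)$, integrating over $y$ shows that $m$ is almost everywhere free of $z$. This contradicts the strict inequality in (M2), which survives averaging. The same argument applies without averaging.

(c) Suppose that $S\cup\{A,B\}\subseteq R$, that $p_R$ links $A$ and $B$, and that $A$ is independent of the rest of $R$ given $S\cup\{B\}$. Then $A$ and $B$ are dependent given $S$. Otherwise contraction and weak union would make them independent given $R\setminus\{A,B\}$, and $p_R$ would not link them.

Now let $A,B$ be a pair that is not short, and let $D=G'[W]$ be the stage in the definition of the query.

*Type (Q2).* The pair shares a family of $D$. By Fact 1 it shares exactly one family of $G$ and exactly one of $G'$. By (M1) or (b), together with (a), the density $p_U$ links $A$ and $B$. The factorization along $G'$ writes $p_U$ as $p_W$ times the conditional densities of nodes outside $W$, and none of the latter involves both $A$ and $B$. Hence $p_W$ links them. Since $MB_D(A)\subseteq S\cup\{B\}$, Fact 3 lets us apply (c) with $R=W$.

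*Type (Q3).* Let $X\to B\leftarrow A$ be the given v-structure. We claim that
$$\text{the family of }B\text{ is the only family of }D\text{ containing two of }X,A,B. \tag{2}$$

- For $A,B$, this is Fact 1.
- For $X,A$, another family would belong to a second common child $C$. This gives the four-cycle $A,B,X,C$.
- For $X,B$, another family would belong to a common child $C$. Both $A$ and $C$ lie in the clique $MB_D(X)$. So they are adjacent, giving the triangle $A,B,C$, or have a common child $F\ne B$, giving the four-cycle $A,B,C,F$.

Each of these cycles would make $A,B$ short, which proves (2).

Also, $B$ has the same parents in $G'$ as in $G$. Indeed, $A$ is a parent in both and is adjacent to no other neighbor of $B$. Such a neighbor is therefore a parent exactly when it forms a v-structure with $A$ at $B$.

By (2), $p_W$ is the conditional density of $B$ times $qs$. Here $q$ is the product of the other factors involving $X$, and it is free of $A$ and $B$. Each factor of $s$ is free of $X$ and involves at most one of $A,B$. Integrating $q$ over the children of $X$ in $D$ other than $B$, in reverse topological order, and then over $X$ gives one. Hence $\int q\,dx$ is finite almost everywhere, and
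$$p_{W\setminus\{X\}}=m(b\mid a,r)\;s\int q\,dx,$$
where $m$ averages the conditional density of $B$ with weights $q/\int q\,dx$. By (a) and (b), this marginal links $A$ and $B$.

Finally, $MB_D(X)$ is a clique containing $A$. So $S\cup\{B\}=MB_D(A)\setminus\{X\}$ separates $\{A,X\}$ from the other nodes in the moral graph of $D$. Fact 3 lets us apply (c) with $R=W\setminus\{X\}$.

The remaining required queries are of type (Q1). If those dependences hold, a correct test is adequate, and Theorem 2 applies. ■

**Proof of Theorem 4.** All networks in Examples 2 and 3 are regular. The two in Example 2 satisfy any condition on four-cycles vacuously, and the two in Example 3 satisfy any condition on triangles vacuously. In each example the distributions agree while the correct outputs at $T$ differ. This proves the first statement.

If a class as in the second statement has a member with a short cycle, it contains the skeletons of Example 2 or of Example 3. If it has no such member, Theorem 3 recovers the essential graph from the distribution. ■

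**Proof of Theorem 5.** Consider a triangle of the moral graph. Join each of its three pairs by an edge of the skeleton or by a path through a common child. The union of these paths is connected and has at most six edges, so it is a tree. Three nodes at pairwise distance at most two in a tree either form a path or have a common neighbor. In the first case the middle node is a child of the other two. In the second the common neighbor is a child of all three. Thus every moral triangle lies in a family.

By Fact 1, triangles sharing an edge lie in the same family. Every clique therefore lies in a family, and every maximal clique is one.

Let $Q$ be the family of $C$, with $|Q|\ge3$, and let $A,B\in Q$. By Fact 1, $p(a\mid MB(A))=p_U/p_{U\setminus\{A\}}$ equals $p(c\mid Q\setminus\{C\})$ times factors that each involve at most one of $A,B$. So the ratio in the theorem links $A$ and $B$ exactly when
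$$\frac{p(c\mid Q\setminus\{C\})}{p(y\mid Q\setminus\{Y\})}=\frac{p_{Q\setminus\{Y\}}}{p_{Q\setminus\{C\}}} \tag{3}$$
does. For $Y=C$, this ratio is one.

Let $Y\ne C$ and $R=Q\setminus\{C,Y\}$, which is nonempty. Suppose that (3) links no pair. Its numerator is free of $Y$, so its denominator does not link $Y$ with any member of $R$. By the intersection property of positive densities, $Y$ is independent of $R$. Then $p(c\mid R)$ averages the conditional density of $C$ over the marginal law of $Y$. By observation (b), it links $C$ with each $Z\in R$. So does the numerator of (3), while the denominator is free of $C$. This is a contradiction.

The maximal cliques containing $X$ thus give its local pattern. A clique of size two is an edge in no v-structure. A larger one consists of the identified child and its mutually nonadjacent parents. ■

**Proof of Theorem 6.** Write $Y=\sum_Z\beta_{ZY}Z+\epsilon_Y$, with error variance $\sigma_Y^2\le1$. The precision matrix is
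$$\Theta=\sum_Y u^Y(u^Y)^\top,\qquad u^Y_Y=1/\sigma_Y,\quad u^Y_Z=-\beta_{ZY}/\sigma_Y,$$
where $u^Y$ is supported on the family of $Y$. The same formula holds for each stage, with its own regressions.

Let $\Theta^R$ be the precision matrix of the marginal on $R$. Its diagonal entries lie in $[1,\kappa]$. Its row $A$ is determined by the regression of $A$ on $R\setminus\{A\}$. Therefore, if $S\cup\{A,B\}\subseteq R$ and $A$ is independent of the rest of $R$ given $S\cup\{B\}$, then
$$|\Theta^R_{AB}|/\kappa\le|\rho(A,B\mid S)|\le|\Theta^R_{AB}|. \tag{4}$$

Consider a required query on a pair that is not short. For type (Q2), the uniqueness of the shared family in $G$ and in $G'$ gives $\Theta^W_{AB}=\Theta_{AB}=u_Au_B$, where $u$ is the vector of that family in $G$. This entry has absolute value at least $\gamma^2$.

For type (Q3), let $u=u^B$, which is the same in $G$ and $G'$. By (2) and the Schur complement formula,
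$$\Theta^{W\setminus\{X\}}_{AB}=u_Au_B\,\frac{\Theta^W_{XX}-u_X^2}{\Theta^W_{XX}}.$$
The family of $X$ contributes at least one to $\Theta^W_{XX}-u_X^2$, and $|u_Au_B|\ge\gamma$. So this entry has absolute value at least $\gamma/\kappa$. For both types, (4) gives $|\rho|\ge\lambda$.

Outside blanket discovery, every required query asked on a short pair has $|\rho|\ge\gamma\ge\lambda$ by assumption, provided the blankets are correct.

In blanket discovery, the true blanket generates only d-separated queries. A candidate $S$ that misses some $Y\in MB(X)$ is tested with $S'=MB(X)$, which gives a query of type (Q2) with $D=G$. If $X,Y$ is not short, we have shown that $|\rho|\ge\lambda$. If it is short, the upper bound in (4) with conditioning set $MB(X)\setminus\{Y\}$ gives $|\Theta_{XY}|\ge\gamma$. The lower bound then gives $|\rho|\ge\gamma/\kappa\ge\lambda$.

It thus suffices that all sample partial correlations of order at most $2K$ differ from their population values by less than $\lambda/2$. There are at most $n^{2K+2}$ of them. A Gaussian sample partial correlation of order $j$ is distributed as an ordinary sample correlation from $N-j$ observations (Anderson, 2003, Section 4.3). Chi-square tail bounds for the sample variances of two standardized variables, their sum and their difference bound each failure probability by
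$$c_1\exp\{-c_2(N-2K-1)\lambda^2\},$$
with absolute constants $c_1,c_2>0$. For large enough $c$, the union bound is at most $\delta$. Outside this event the blankets are correct and the subsequent tests are adequate, so Theorem 2 applies to every target. ■
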